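# SHARP BANDWIDTH THRESHOLDS FOR BOOTSTRAPPING ALL LIPSCHITZ STATISTICS OF A SMOOTH KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Let $f_n$ be a kernel density estimator on $\mathbb R^d$ with bandwidth $h=n^{-\delta/d}$. The kernel $K$ is smooth and rapidly decreasing, with $\int K^3\neq0$. The density is only assumed to be bounded away from zero and infinity near the unit cube. We determine when a bootstrap reproduces the law of every statistic of the process $f_n-Ef_n$ on the cube, provided that the statistic is chosen before the data are seen and has a Lipschitz constant polynomial in $n$. For i.i.d. weights with unit variance, finite moments and skewness different from one, this holds if and only if $\delta<1/2$. For skewness one, and for Efron's bootstrap, it holds if and only if $\delta<2/3$. We then construct data-dependent weights for which it holds whenever $\delta<1$. For $\delta\ge1$ no method succeeds uniformly over the densities considered.

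*Keywords and phrases:* Weighted bootstrap, kernel density estimator, Bickel-Rosenblatt statistic, Lindeberg method, calibration.

*AMS Classification:* 62G09, 62G07, 62E20.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a law $F$ on $\mathbb R^d$ with density $f$, and the estimator

$$f_n(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),\qquad h^d=n^{-\delta},\quad\delta>0 .$$

Given random weights $\epsilon_1,\dots,\epsilon_n$ with average $\bar\epsilon$, its weighted bootstrap version is

$$f_{nn}(t)=\frac1{nh^d}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K\Big(\frac{t-X_i}h\Big).\tag{1.1}$$

Efron's (1979) bootstrap uses multinomial counts in place of $1+\epsilon_i-\bar\epsilon$. For $t\in J=[0,1]^d$ put

$$Z_n(t)=\sqrt{nh^d}\,\big(f_n(t)-Ef_n(t)\big),\qquad Z_n^*(t)=\sqrt{nh^d}\,\big(f_{nn}(t)-f_n(t)\big).$$

Our starting point is the following result of Mojirsheibani (2010), which builds on Bickel and Rosenblatt (1973). It is not used in our proofs, and we refer to that paper for its regularity conditions.

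**Theorem 1.** *Let $d=1$ and $1/5<\delta<1/2$. Let the weights be i.i.d. with unit variance and an exponential moment. Under regularity conditions on $K$ and $f$, the statistics $\sup_J\sqrt{nh/f}\,|f_n-f|$ and $\sup_J|Z_n^*|/\sqrt{f_n}$, centered and scaled by the same constants, both have the limit law $\exp(-2e^{-x})$.*

The supremum has also been treated by Hall (1991) and Chernozhukov, Chetverikov and Kato (2014). Bootstrap approximations of $L_p$ norms appear in Mojirsheibani (2007) and Liu and Mojirsheibani (2015). Each of these results concerns one kind of statistic. Behind them lies a single question: when can $Z_n^*$ stand in for $Z_n$ whatever the statistic?

The usual tool for the whole process is a coupling. Theorem 1 rests on that of Horváth, Kokoszka and Steinebach (2000), which gives an error of order $(nh)^{-1/2}\log n$. Rio (1994) and Cattaneo and Yu (2024) give Gaussian couplings of $Z_n$ in higher dimensions. Cattaneo, Masini and Underwood (2026) couple empirical processes directly with their bootstrap versions. All of these error bounds exceed $n^{-1/2}$, and they say nothing about a statistic that is sensitive to smaller changes.

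We allow sensitivity to any power of $n$, under the following conditions.

**Condition (K).** $K$ is a Schwartz function with $\int K=1$ and $\int K^3\ne0$.

The Gaussian kernel is an example. The requirement on $\int K^3$ is needed only for a negative result.

**Condition (f).** Constants $\rho>0$ and $\Lambda>(1+4\rho)^d$ are fixed. The density belongs to the class $\mathcal F$ of densities satisfying $1/\Lambda\le f\le\Lambda$ on $Q'=[-2\rho,1+2\rho]^d$.

No continuity of $f$ is required. Give $C(J)$ the supremum norm $\|\cdot\|$. For $B>0$, let $\mathcal H_n(B)$ be the set of functions $H:C(J)\to[0,1]$ with Lipschitz constant at most $n^B$. Writing $E^*$ for expectation given the data, define

$$R_n(B)=\sup_{f\in\mathcal F}\ \sup_{H\in\mathcal H_n(B)}E\big|E^*H(Z_n^*)-EH(Z_n)\big|.\tag{1.2}$$

We call a bootstrap *universally consistent* if $R_n(B)\to0$ for every $B$. The function $H$ may depend on $n$ and $f$, but not on the data. In particular, estimating a normalization, as Theorem 1 does with $\sqrt{f_n}$, is a separate step that (1.2) does not cover.

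In this article we find the exact range of $\delta$ in which i.i.d. weights with finite moments, and Efron's bootstrap, are universally consistent. We also construct weights that attain the largest range open to any method. Section 2.1 derives consequences for distribution functions of norms, and of arbitrary measurable statistics computed on a grid with a negligible added noise.

## 2 Main Results

General weights were studied by Mason and Newton (1992), and weights of skewness one by Liu (1988) and Mammen (1993). Deng and Zhang (2020) and Koike (2024) showed the benefit of matching third moments for high-dimensional maxima. For histograms, Carter (2002) obtained a normal approximation of the whole vector of counts when the number of cells is somewhat below $\sqrt n$. That corresponds to the first threshold below.

**Condition (M).** The weights are i.i.d., independent of the data, and have a fixed law with variance one and finite moments of all orders.

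Since (1.1) does not depend on their mean, we take $E\epsilon_1=0$ and write $\mu_l=E\epsilon_1^l$.

**Theorem 2.** *Suppose that (K) and (f) hold. Consider either weights satisfying (M) or Efron's bootstrap. Put $\delta_0=1/2$ for weights with $\mu_3\ne1$. Put $\delta_0=2/3$ for weights with $\mu_3=1$ and for Efron's bootstrap.*

*(i) If $0<\delta<\delta_0$, there is $c>0$ such that $R_n(B)=O(n^{-c})$ for every $B$.*

*(ii) If $\delta_0\le\delta<1$, then for every $f\in\mathcal F$ there are $H_n\in\mathcal H_n(4)$ with*
$$\liminf_{n\to\infty} E\big|E^*H_n(Z_n^*)-EH_n(Z_n)\big|>0 .$$

The proof shows that ideal weights would have $\mu_l=1$ for all $l\ge2$, that is, moment generating function $e^s-s$. It is well known that no such law exists, because $\mu_4\ge1+\mu_3^2$. However, a large *power* of $e^s-s$ agrees with a moment generating function to any prescribed order. We therefore let a few observations represent many, using calibration in the sense of Deville and Särndal (1992).

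Let $Q=[-\rho,1+\rho]^d$. Given $\beta\in(\delta,1)$, divide $Q$ into $D=\lceil n^{\beta/d}\rceil^d$ congruent cubes $I_1,\dots,I_D$, called cells. The *calibrated weights of order $L$* use $\beta=(1+\delta)/2$ and $n'=\lceil n/\log n\rceil$. They are independent given the data, and are defined as follows.

1. For each cell $I_j$, find the polynomial $\lambda$ of degree at most $L^2$ such that
$$\sum_{i\le n',\,X_i\in I_j}\lambda(X_i)\pi(X_i)=\sum_{i\le n,\,X_i\in I_j}\pi(X_i)\tag{2.1}$$
for all polynomials $\pi$ of degree at most $L^2$. Put $\lambda_i=\lambda(X_i)$ for the observations on the left side.

2. Let $z_0,\dots,z_L$ be the zeros of the Hermite polynomial $\mathrm{He}_{L+1}$. If $i\le n'$ and $X_i\in Q$, then $\epsilon_i$ takes the values $\sqrt{\lambda_i}\,z_0,\dots,\sqrt{\lambda_i}\,z_L$. Their probabilities solve the Vandermonde system
$$E^*\epsilon_i^l=\frac{d^l}{ds^l}(e^s-s)^{\lambda_i}\Big|_{s=0},\qquad0\le l\le L.\tag{2.2}$$

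3. If $i>n'$ and $X_i\in Q$, then $\epsilon_i=0$. If $X_i\notin Q$, then $\epsilon_i$ is standard normal.

We say that calibration fails if (2.1) is singular, some $\lambda_i\le0$, or (2.2) gives a negative probability. In that case all weights are taken to be standard normal.

**Theorem 3.** *Suppose that (K) and (f) hold.*

*(i) Let $0<\delta<1$. There is $c>0$ such that, for every $B$, calibrated weights of any fixed even order $L\ge4d(B+4)/(1-\delta)$ give $R_n(B)=O(n^{-c})$. If $L$ tends to infinity slowly enough through even values, they are universally consistent.*

*(ii) Let $\delta\ge1$. There are $H_n\in\mathcal H_n(\delta)$ such that every sequence of estimators $\widehat E_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}E\big|\widehat E_n-EH_n(Z_n)\big|>0 .$$

The main step of the proof is Lemma 2.2. It shows that the law of the process is essentially determined by finitely many moments in each cell, with no condition of Cramér type. Cells are replaced one at a time by Lindeberg's method, and the cells already replaced supply the smoothing for the next one.

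Moment-matched laws with a normal component were used by Zhilova (2020). Passing a discretization error to neighboring sites resembles sigma-delta quantization (Daubechies and DeVore, 2003). Poissonization is standard in this area; see Giné, Mason and Zaitsev (2003).

**Proof of Theorems 2(i) and 3(i).** Fix $B>0$ and $0<\delta<\beta<1$. Let $b$ be the side of a cell, and put

$$\eta=\frac{\beta-\delta}{2d},\qquad r=\lceil n^\eta\rceil,\qquad m=\frac nD,\qquad\theta=m^{-1/4}.$$

Fix an even $L$ with $\eta L\ge B+4$. For calibrated weights this is the condition of Theorem 3(i). Throughout, $n$ is large and $H\in\mathcal H_n(B)$. Constants do not depend on $n$, $f$ or $H$, and exponents $c>0$ depend only on $\delta,\beta,d$.

Put $g_t(x)=h^{-d/2}K((t-x)/h)$. Outside $Q$, $g_t$ is smaller than every power of $n$, uniformly in $t\in J$. Since $rb/h\le Cn^{-\eta}$, the Taylor polynomial $\pi_t$ of $g_t$ of degree $L$ at any point satisfies

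$$|g_t-\pi_t|\le Cn^{1/2-\eta L}\le Cn^{-B-3}\tag{2.3}$$

within distance $(r+d)b$ of that point.

Let $q$ be the dimension of the space of polynomials of degree at most $L$. Let $e_j$ be the $\mathbb R^q$-valued function whose coordinates form an orthonormal basis of this space in $L^2(I_j,F)$, extended by zero outside $I_j$. Condition (f) and scaling give $|e_j|\le C\sqrt D$. For a function $g$, a finite signed measure $\nu$ and $y=(y_1,\dots,y_D)\in\mathbb R^{qD}$, write

$$c_j(g)=\int g\,e_j\,dF,\qquad[\nu]=\Big(\int e_j\,d\nu\Big)_{j\le D},\qquad\Phi y(t)=\sum_j\langle y_j,c_j(g_t)\rangle .$$

The projection $g\mapsto\langle c_j(g),e_j\rangle$ is uniformly bounded in the supremum norm on $I_j$. Hence (2.3) gives

$$\sup_{t\in J}\Big|\int g_t\,d\nu-\Phi[\nu](t)\Big|\le Cn^{-B-3}|\nu|(\mathbb R^d).\tag{2.4}$$

Both $Z_n$ and $Z_n^*$ have the form $\int g_t\,d\nu$ with $E|\nu|(\mathbb R^d)\le2\sqrt n$. For calibrated weights this follows from $\sum_iE^*\epsilon_i^2=n$, which is (2.1) with $\pi=1$. Inside $H$ we may therefore replace each process by the corresponding $\Phi[\nu]$.

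Let $v=[F]$ and $p=F(Q)$. Then $\langle v,[\nu]\rangle=\nu(Q)$ and $|v|^2=p$. By (f), $p$ is bounded away from 0 and 1. Put $u=v/\sqrt p$ and $y^\perp=y-\langle y,u\rangle u$. The letter $\xi$ denotes a standard normal variable independent of everything else.

*Step 1. A smooth law with prescribed moments.* Let $\gamma$ denote standard Gaussian measure and $\mathrm{He}_\alpha$ the Hermite polynomials on $\mathbb R^q$. Choose $\chi_\alpha\in C_c^\infty(\mathbb R^q)$ with

$$\int\chi_\alpha\,\mathrm{He}_{\alpha'}\,d\gamma=1\{\alpha=\alpha'\},\qquad|\alpha|,|\alpha'|\le L .$$

One can take polynomials multiplied by a fixed nonnegative bump function, because the resulting Gram matrix is invertible.

Call $a=(a_{j\alpha}:j\le D,\ 2\le|\alpha|\le L)$ *admissible* if all $|a_{j\alpha}|\le\theta$. Put $\psi_j=\sum_\alpha a_{j\alpha}\chi_\alpha$, so that $|\psi_j|+|\nabla\psi_j|\le C\theta\le1/4$. Let $Y=Y^a$ have independent blocks $Y_j$ with laws $(1+\psi_j)\gamma$. Then $EY_j=0$ and $E\,\mathrm{He}_\alpha(Y_j)=a_{j\alpha}$.

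**Lemma 2.1.** *For admissible $a$, all $y\in\mathbb R^{qD}$ and all real $s$,*

*(i) $d_{TV}(Y+y,Y)\le C|y|$;*

*(ii) $d_{TV}(Y,\,Y^\perp+\xi u)\le C\theta$;*

*(iii) $d_{TV}(e^sY,Y)\le CD|s|$.*

*Proof.* The vectors $\Delta_j=\nabla\log(1+\psi_j)(Y_j)$ are independent and bounded by $C\theta$. They are centered, since $\int\nabla\psi_j\,d\gamma=\int x\,\psi_j(x)\,\gamma(dx)=0$. The gradient of the logarithm of the Lebesgue density of $Y$, evaluated at $Y$, has blocks $\Delta_j-Y_j$.

The derivative of this density in direction $y$ therefore has $L^1$ norm $E|\sum_j\langle y_j,\Delta_j-Y_j\rangle|\le C|y|$. This gives (i). Its derivative under dilation has $L^1$ norm $E|qD+\sum_j\langle Y_j,\Delta_j-Y_j\rangle|\le CD$. This gives (iii).

For (ii), let $\varrho(y)=\prod_j(1+\psi_j(y_j))$. The $\gamma$-density of $Y^\perp+\xi u$ is $E\varrho(y^\perp+\xi u)$. Apply the one-dimensional Gaussian inequality $\int|g-\int g\,d\gamma|\,d\gamma\le C\int|g'|\,d\gamma$ on each line parallel to $u$. The distance in (ii) is then at most

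$$C\int|\partial_u\varrho|\,d\gamma=C\,E\Big|\sum_j\langle u_j,\Delta_j\rangle\Big|\le C\theta.\qquad\square$$

*Step 2. Replacing the cells.* Call a random vector $S=(S_1,\dots,S_D)$ *regular* if its blocks are independent and centered and the numbers $a_{j\alpha}=E\,\mathrm{He}_\alpha(S_j)$ are admissible. The blocks may be discrete.

**Lemma 2.2.** *There is a centered normal variable $\zeta$, whose variance depends only on $n$ and $F$ and is at most $Ch$, with the following property. Let $S$ be regular with Hermite moments $a$, let $Y=Y^a$, and take $\zeta$ independent of both. Let $G:C(J)\times\mathbb R\to[0,1]$ be measurable and $n^B$-Lipschitz in its first argument. Then*

$$\big|EG(\Phi S,\langle v,S\rangle+\zeta)-EG(\Phi Y,\langle v,Y\rangle+\zeta)\big|\le C/n .$$

*Proof.* Arrange the cells in rows parallel to the first axis. Extend each row to the left by $r$ auxiliary cells. These lie in $Q'\setminus Q$, and we define $e_i$ and $c_i$ on them as before. Give each auxiliary cell an independent standard normal vector $y_i$, and include it in the two sums

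$$\sum_i\langle y_i,c_i(g_t)\rangle,\qquad\sum_i\langle y_i,c_i(1)\rangle .\tag{2.5}$$

The auxiliary contribution to the first sum has expected norm smaller than every power of $n$. Let $\zeta$ be the contribution to the second. Its variance is the $F$-measure of the auxiliary cells, which is at most $Crb\le Ch$. It thus suffices to evaluate $G$ at the pair (2.5).

Take $S$ and $Y$ independent. Replace $S_j$ by $Y_j$ one cell at a time, from left to right in each row. We show that each replacement changes the expectation by at most $Cn^{-2}$. This suffices because $D\le Cn$.

When cell $j$ is reached, each of its $r$ predecessors carries a vector whose law dominates $\frac34\gamma$. Generate each such vector by first tossing a coin with success probability $3/4$, and drawing from $\gamma$ on success. Let $\mathcal G$ be the set of successes. By Hoeffding's inequality, $|\mathcal G|\ge r/2$ except with probability $e^{-r/8}$. Condition on such a set $\mathcal G$ and on all vectors outside $\mathcal G\cup\{j\}$. The vectors $y_i$, $i\in\mathcal G$, are then independent and standard normal.

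The map $c_j$ is a bijection from the polynomials of degree at most $L$ onto $\mathbb R^q$. So there are matrices $A_i$ with $c_i(\pi)=A_ic_j(\pi)$ for all such $\pi$. The vector $W=\sum_{i\in\mathcal G}A_i^{\top}y_i$ is centered normal, and

$$\operatorname{Var}\langle W,c_j(\pi)\rangle=\sum_{i\in\mathcal G}\int_{I_i}\pi^2\,dF\ \ge\ \frac rC\int_{I_j}\pi^2\,dF=\frac rC\,|c_j(\pi)|^2.\tag{2.6}$$

To see the inequality, fix the last $d-1$ coordinates. The cells of $\mathcal G$ occupy a subset $E$ of an interval of length $(r+1)b$, and $E$ has at least a third of that length. By the Remez inequality, the part of the interval where $|\pi|$ is below a small fixed multiple of its maximum has at most a sixth of the length. Hence $\max\pi^2\le C(rb)^{-1}\int_E\pi^2$. Integrating over $I_j$ and using (f) gives (2.6). Thus the covariance of $W$ is at least $r/C$ times the identity.

On the cells of $\mathcal G\cup\{j\}$, replace $g_t$ by its Taylor polynomial $\pi_t$ at the center of $I_j$. By (2.3), this changes the expectation of $G$ by at most $Crn^{-3}$. If cell $j$ carries the vector $x$, these cells now contribute exactly

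$$\langle x+W,c_j(\pi_t)\rangle\qquad\text{and}\qquad\langle x+W,c_j(1)\rangle$$

to (2.5). The conditional expectation of $G$, as a function of $x$, is therefore a bounded function convolved with the law of $W$. By (2.6), its derivatives of order $L$ are bounded by $Cr^{-L/2}$.

The vectors $S_j$ and $Y_j$ have the same moments up to order $L$. Since $L$ is even, $E|S_j|^L=E|Y_j|^L\le C$. Taylor's formula now bounds the total cost of the replacement by

$$C\big(r^{-L/2}+rn^{-3}+e^{-r/8}\big)\le Cn^{-2}.\qquad\square$$

*Step 3. The moments of the true and bootstrap cells.* Let $\Pi$ be a Poisson process with intensity $nF$. Put

$$S^0=[\,n^{-1/2}(\Pi-nF)\,],\qquad S_j^*=n^{-1/2}\sum_i\epsilon_i\,e_j(X_i).$$

For Efron's bootstrap, define $S^*$ and $\mu_l$ by taking the $\epsilon_i+1$ to be i.i.d. Poisson with mean one. For calibrated weights, define $\mu_l=1$ for all $l\ge2$. In every case set

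$$\phi(x)=1+\sum_{l=2}^L\frac{\mu_lx^l}{l!},\qquad\ell_s(x)=n^{-1/2}\langle s,e_j(x)\rangle\quad(s\in\mathbb R^q).$$

For $2\le|\alpha|\le L$, let $a^0_{j\alpha}$ and $a^*_{j\alpha}$ be the coefficients of $s^\alpha/\alpha!$ in the respective power series

$$\exp\Big\{n\int(e^{\ell_s}-1-\ell_s)\,dF-\frac{|s|^2}2\Big\},\qquad\exp\Big\{\sum_{i\le n}\log\phi(\ell_s(X_i))-\frac{|s|^2}2\Big\}.\tag{2.7}$$

The Hermite polynomials have generating function $e^{\langle s,x\rangle-|s|^2/2}$. Hence

$$a^0_{j\alpha}=E\,\mathrm{He}_\alpha(S_j^0),\qquad a^*_{j\alpha}=E^*\mathrm{He}_\alpha(S_j^*).$$

For calibrated weights, the second identity holds whenever calibration succeeds. Indeed, by (2.2), the conditional cumulant generating function of $S_j^*$ agrees up to order $L$ with $\sum_{i\le n',X_i\in I_j}\lambda_i\log\phi(\ell_s(X_i))$. The coefficients of $\log\phi(\ell_s(x))$ of order at most $L$ are polynomials in $x\in I_j$ of degree at most $L^2$, so (2.1) applies.

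We use the following consequence of Rosenthal's inequality. Consider a sum of at most $n$ i.i.d. terms. Suppose each term vanishes unless an associated observation falls in $I_j$, and has bounded moments of every order given that event. Then the sum differs from its mean by $O(m^{1/2})$ in every $L^k$. The same holds for sums over the points of $\Pi$.

In the second exponent of (2.7), each coefficient of order $l$ in the sum over $i$ is $m^{-l/2}$ times a sum of this kind. There is no linear term. The mean of the quadratic term cancels $|s|^2/2$, and for $l\ge3$ the mean is $O(m^{1-l/2})$. The first exponent likewise has no terms of order below three, and coefficients $O(m^{1-l/2})$ thereafter. Consequently

$$|a^0_{j\alpha}|\le Cm^{-1/2},\qquad\big(E|a^*_{j\alpha}|^k\big)^{1/k}\le C_km^{-1/2}\quad\text{for all }k.\tag{2.8}$$

This remains true if the sample is replaced by $\Pi$. In particular $S^0$ is regular. Define an admissible array by

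$$\check a_{j\alpha}=a^*_{j\alpha}\,1\Big\{\max_{\alpha'}|a^*_{j\alpha'}|\le\theta\Big\}.$$

By (2.8), both $P(\check a\ne a^*)$ and $E|\check a_{j\alpha}-a^*_{j\alpha}|$ are smaller than every power of $n$.

We next check that calibration succeeds. Write (2.1) in an orthonormal basis of the polynomials of degree at most $L^2$ in $L^2(I_j,F)$. By the same moment bound, the following holds for all cells with probability $1-O(1/n)$. The matrix of the system, divided by $n'$, is within $\theta$ of the identity. The right side, divided by $n$, is within $\theta D^{-1/2}$ of the coefficient vector of the constant 1. That vector has norm $O(D^{-1/2})$, and the basis functions are $O(D^{1/2})$. Hence

$$\lambda_i=(n/n')(1+O(\theta))\to\infty$$

uniformly in $i$. The moments prescribed for $\epsilon_i/\sqrt{\lambda_i}$ thus converge to the normal moments. So the solution of (2.2) converges to the Gauss-Hermite quadrature weights, which are positive.

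Let $F_n$ be the empirical measure, $\hat v=[F_n]$ and $\hat p=F_n(Q)=\langle v,\hat v\rangle$. Then $E|\hat v-v|^2\le q/m$. Let $\Omega_n$ be the event that $\check a=a^*$, that $|\hat v-v|\le\theta$, and that calibration, if used, succeeds. We have shown that $P(\Omega_n^c)\le Cn^{-c}$. On $\Omega_n$, the vector $S^*$ is regular given the data, and $|\hat p-p|\le\theta$.

*Step 4. A common representation.* For admissible $a$ define

$$\Gamma(a)=E\widetilde H(Y^a),\qquad\widetilde H(y)=EH\big(\Phi(y^\perp+\sqrt{1-p}\,\xi u)\big).$$

**Lemma 2.3.** *For each of the bootstraps considered,*

$$|EH(Z_n)-\Gamma(a^0)|+E\big|E^*H(Z_n^*)-\Gamma(\check a)\big|\le Cn^{-c}.$$

*Proof.* The configuration of sample points in $Q$ has a density with respect to that of $\Pi$. At a configuration with $k$ points, the local limit theorem for the Poisson law shows that this density equals

$$\frac{P\{\Pi(Q^c)=n-k\}}{P\{\Pi(\mathbb R^d)=n\}}=w\Big(\frac{k-np}{\sqrt n}\Big)+O(n^{-1/2}),\qquad w(x)=\frac{e^{-x^2/(2(1-p))}}{\sqrt{1-p}},\tag{2.9}$$

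uniformly in $k$. By (2.4),

$$EH(Z_n)=E\big[H(\Phi S^0)\,w(\langle v,S^0\rangle)\big]+O(n^{-1/2}).$$

The function $w$ is bounded and Lipschitz, so adding $\zeta$ to its argument, or removing it, costs $O(h^{1/2})$. Apply Lemma 2.2 and then Lemma 2.1(ii), with $Y=Y^{a^0}$. This gives

$$EH(Z_n)=E\big[H(\Phi(Y^\perp+\xi u))\,w(\sqrt p\,\xi)\big]+O(n^{-c}).$$

The standard normal density multiplied by $w(\sqrt p\,x)$ is the $N(0,1-p)$ density. The last expectation is therefore $\Gamma(a^0)$.

For Efron's bootstrap, work on $\Omega_n$ given the data. The multinomial counts of the observations in $Q$ have density (2.9) with respect to independent Poisson counts, with $\hat p$ in place of $p$. This changes $w$ by $O(\theta)$ uniformly. The same argument gives $\Gamma(\check a)$.

It remains to treat (1.1), again on $\Omega_n$. Put $U=n^{-1/2}\sum_{X_i\notin Q}\epsilon_i$, which is independent of $S^*$ given the data. Define

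$$\Theta(x)=E^*H\Big(\Phi\big(S^*-(\langle v,S^*\rangle+U+x)\,\hat v\big)\Big).$$

Since $\langle v,S^*\rangle+U=\sqrt n\,\bar\epsilon$, (2.4) gives $E^*H(Z_n^*)=\Theta(0)+O(1/n)$. In order to insert $\zeta$, we claim that

$$|\Theta(x)-\Theta(0)|\le C|x|+\varepsilon_n\quad\text{for all }x,\tag{2.10}$$

where $\varepsilon_n\ge0$ depends on the data and $E\varepsilon_n\le C/n$. For calibrated weights this is immediate, because $U$ is $N(0,1-\hat p)$.

For weights satisfying (M), call the pair $(2i-1,2i)$ active if $X_{2i-1}\in Q$ and $X_{2i}\notin Q$. Exchange the two weights of each active pair with probability $1/2$, independently. This changes neither the law of the weights nor the value of $\bar\epsilon$.

Condition on the data and on the weights before the exchanges. Put $d_i=(\epsilon_{2i-1}-\epsilon_{2i})/2$ and $\kappa^2=(1-p)/4$. Then $S^*$ equals a constant plus $\kappa S'$, where

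$$S_j'=\frac1{\kappa\sqrt n}\sum_{\text{active }i}\sigma_id_i\,e_j(X_{2i-1})$$

and the $\sigma_i$ are independent random signs. Since $Ed_i^2=1/2$, the conditional covariance of $S_j'$ has expectation $1+O(1/n)$ times the identity. The argument for (2.8) therefore applies to its conditional cumulants. It shows that $S'$ is conditionally regular except on an event of probability $O(1/n)$.

When $S'$ is regular, apply Lemma 2.2 with a function $G$ that ignores its second argument. This replaces $S'$ by the corresponding smooth vector at cost $C/n$. The effect of $x$ is then to shift that vector by $-x\hat v/\kappa$, and Lemma 2.1(i) proves (2.10).

By (2.10) we may replace $\Theta(0)$ by the average of $\Theta(\zeta)$. Now apply Lemma 2.2 for each fixed $U$, and then Lemma 2.1(ii), with $Y=Y^{\check a}$. The argument of $\Phi$ becomes

$$Y^\perp+\xi u-V\hat v,\qquad V=\sqrt p\,\xi+U+\zeta .$$

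Here $\hat v=\hat v^\perp+(\hat p/\sqrt p)\,u$ with $|\hat v^\perp|\le\theta$. Given the data, $Y$ is independent of $(\xi,V)$. So Lemma 2.1(i) removes the term $V\hat v^\perp$ at cost $C\theta$. The remaining coefficient of $u$ is

$$(1-\hat p)\,\xi-\frac{\hat p}{\sqrt p}\,(U+\zeta).$$

Averaging over $\xi$ turns any function with values in $[0,1]$ into one with bounded third derivative. Lindeberg's argument therefore replaces $U$ by a $N(0,1-\hat p)$ variable at cost $O(n^{-1/2})$. The coefficient is then centered normal with variance

$$(1-p)^2+p(1-p)+O(\theta+h)=1-p+O(\theta+h).$$

Up to $O(n^{-c})$, we have arrived at $\Gamma(\check a)$. $\square$

*Step 5. Averaging over the data.* The laws of $Y^{\check a}$ and $Y^{a^0}$ need not be close in total variation. The next lemma shows that a fixed test function nevertheless barely responds to the random part of their difference.

**Lemma 2.4.** *We have*

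$$E|\Gamma(\check a)-\Gamma(a^0)|\le C\theta+C\sqrt D\,\sum_{l=3}^L|\mu_l-1|\,m^{1-l/2}.$$

*Proof.* The array $\check a$ depends only on the unordered sample points in $Q$, and the density (2.9) is bounded. So we may assume that the sample is $\Pi$. The blocks $\check a_j$ are then independent. Since $\Gamma$ is affine in each block, $E\Gamma(\check a)=\Gamma(\bar a)$, where $\bar a=E\check a$.

The derivative

$$\frac{\partial\Gamma}{\partial a_{j\alpha}}=E\Big[\widetilde H(Y)\,\frac{\chi_\alpha(Y_j)}{1+\psi_j(Y_j)}\Big]$$

does not depend on $a_j$. For fixed $\alpha$, the ratios on the right are bounded, centered and independent over $j$. Bessel's inequality gives $\sum_{j,\alpha}(\partial\Gamma/\partial a_{j\alpha})^2\le C$ at every admissible $a$.

The inequality of Efron and Stein (1981) bounds the variance of $\Gamma(\check a)$ by the sum over $j$ of its expected conditional variances given all blocks but the $j$th. Hence

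$$\operatorname{Var}\Gamma(\check a)\le C\theta^2\,E\sum_{j,\alpha}\Big(\frac{\partial\Gamma}{\partial a_{j\alpha}}(\check a)\Big)^2\le C\theta^2.$$

For the bias, use Pinsker's inequality and bound the relative entropy of each block by its chi-square divergence. This gives

$$|\Gamma(\bar a)-\Gamma(a^0)|^2\le C\sum_{j,\alpha}(\bar a_{j\alpha}-a^0_{j\alpha})^2 .$$

By Step 3, we may replace $\bar a_{j\alpha}$ by $Ea^*_{j\alpha}$. The exponential formula for Poisson processes gives

$$E\prod_{x\in\Pi}\phi(\ell_s(x))=\exp\Big\{\sum_{l=2}^L\frac{\mu_l}{l!}\,n\int\ell_s^l\,dF\Big\}.$$

Both sides are entire in $s$, and we may compare coefficients. If all $\mu_l$ equal one, (2.7) shows that $Ea^*_{j\alpha}=a^0_{j\alpha}$. In general $\mu_2=1$, and the coefficients of $n\int\ell_s^l\,dF$ are $O(m^{1-l/2})$. Therefore

$$|Ea^*_{j\alpha}-a^0_{j\alpha}|\le C\sum_{l=3}^L|\mu_l-1|\,m^{1-l/2}.\qquad\square$$

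We can now finish. Recall that $D\asymp n^\beta$ and $m\asymp n^{1-\beta}$. For i.i.d. weights and for Efron's bootstrap, Lemmas 2.3 and 2.4 give

$$R_n(B)\le C\big(n^{-c}+|\mu_3-1|\,n^{\beta-1/2}+n^{3\beta/2-1}\big).$$

The centered Poisson law has $\mu_3=1$. Choosing $\beta\in(\delta,\delta_0)$ proves Theorem 2(i).

For calibrated weights the sum in Lemma 2.4 vanishes, so $R_n(B)\le Cn^{-c}$. Thus each large even order $L$ gives $R_n(\eta L-4)\to0$. A diagonal choice of $L=L_n$ completes the proof of Theorem 3(i). $\square$

**Proof of Theorem 2(ii).** Lemma 2.3 holds for all $\delta<1$. It gives the same approximation for Efron's bootstrap as for centered Poisson weights. So it suffices to treat weights satisfying (M).

Put $k=3$ if $\mu_3\ne1$, and $k=4$ otherwise. Then $\mu_k\ne1$, because $\mu_4\ge1+\mu_3^2$. With $b_n=(nh^d)^{k/2-1}$, the assumption $\delta\ge\delta_0$ says that $b_n^2h^d\le1$. Define

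$$T(z)=b_n\int_J\big(z(t)^k-EZ_n(t)^k\big)\,dt,\qquad W_n(t)=n^{-1/2}\sum_i\epsilon_i\big(g_t(X_i)-Eg_t(X_1)\big).$$

Then $Z_n^*=W_n-\bar\epsilon Z_n$ and $ET(Z_n)=0$. Direct expansion gives

$$EW_n(t)^k-EZ_n(t)^k=(\mu_k-1)\,n^{1-k/2}\,E\big(g_t(X_1)-Eg_t(X_1)\big)^k .$$

It follows that

$$ET(W_n)=(\mu_k-1)\int K(x)^k\,F(J-hx)\,dx+O(h^d)\ \longrightarrow\ (\mu_k-1)F(J)\int K^k\ne0.\tag{2.11}$$

Next we bound the variances. The function $\omega(x)=\int|K(y)K(x+y)|\,dy$ is bounded and integrable. Consider products of the variables $K((s-X_1)/h)$ and $K((t-X_1)/h)$, for $s,t\in J$. Every such product has mean $O(h^d)$. If both variables occur, the mean is $O(h^d\omega((s-t)/h)+h^{2d})$.

Hence a joint cumulant of order $l\ge2$ of $W_n(s)$ and $W_n(t)$ is $O((nh^d)^{1-l/2})=O(1)$. If both variables occur, it is $O(\omega((s-t)/h)+h^d)$. In the expansion of $\operatorname{Cov}(W_n(s)^k,W_n(t)^k)$ into cumulants, every term contains a cumulant of the latter type. Integrating over $s$ and $t$ gives

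$$\operatorname{Var}T(W_n)\le Cb_n^2h^d\le C.$$

The same argument applies to $Z_n$. It also shows that all moments of $W_n(t)$ and $Z_n(t)$ are bounded. By Hölder's inequality,

$$E|T(Z_n^*)-T(W_n)|\le Cb_nn^{-1/2}\le C(nh^d)^{-1/2}\to0.$$

Let $T_A$ be $T$ truncated at $\pm A$. The second moments of $T(W_n)$ and $T(Z_n)$ are bounded. So (2.11) gives, for a large fixed $A\ge2$,

$$\liminf_n|ET_A(Z_n^*)-ET_A(Z_n)|>0.$$

Let $H_n(z)$ be the value of $(T_A+A)/(2A)$ at the function $z$ truncated at $\pm n$. Then $H_n\in\mathcal H_n(4)$. The truncation of $z$ has no effect with probability tending to one, since $E\|Z_n\|+E\|Z_n^*\|=O(n^{(1+\delta)/2})$. Jensen's inequality completes the proof. $\square$

**Proof of Theorem 3(ii).** Let $f^{(0)}$ be the uniform density on $Q'$, whose value $a$ lies in $(1/\Lambda,\Lambda)$. Take a ball $B_1$ on which $K>0$ and a distant translate $B_2$. For small $\varepsilon>0$ put $\tau=\varepsilon(1_{B_1}-1_{B_2})$. Then $\int\tau=0$, $\int K\tau>0$ and $\int K^2\tau>0$.

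Fix $t_0\in J$ and set $f^{(1)}(x)=f^{(0)}(x)+\tau((t_0-x)/h)$. For large $n$ this density belongs to $\mathcal F$. Its chi-square divergence from $f^{(0)}$ is $O(h^d)=O(1/n)$. The total variation distance between the two laws of the sample therefore stays bounded away from one.

Put $V_n=Z_n(t_0)/\sqrt{nh^d}=f_n(t_0)-Ef_n(t_0)$. If $\delta=1$, the fourth moment of $V_n$ is bounded. Its variance tends to $a\int K^2$ under $f^{(0)}$, and to $a\int K^2+\int K^2\tau$ under $f^{(1)}$.

If $\delta>1$, then with probability tending to one no observation lies within $hn^{(\delta-1)/(2d)}$ of $t_0$. By the rapid decay of $K$, $f_n(t_0)\to0$ in probability. So $V_n$ tends in probability to $-a$ under $f^{(0)}$, and to $-a-\int K\tau$ under $f^{(1)}$.

Take $H_n(z)=\min\{z(t_0)^2/(Anh^d),1\}$ with a large fixed $A$. This function belongs to $\mathcal H_n(\delta)$. In both cases the values of $EH_n(Z_n)$ under the two densities stay a positive distance apart. Le Cam's two-point bound gives the result. $\square$

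### 2.1 Examples

Universal consistency implies the usual statement about distribution functions for large classes of statistics.

**Corollary 2.1.** *Assume (K) and $0<\delta<1$, and use a universally consistent bootstrap. Fix $f\in\mathcal F$ and $A>0$, and let $T_n$ be chosen without reference to the data. Then*

$$\sup_x\big|P^*\{T_n(Z_n^*)\le x\}-P\{T_n(Z_n)\le x\}\big|\to0\quad\text{in probability}$$

*in each of the following cases.*

*(a) $T_n$ is $n^A$-Lipschitz and $\sup_xP\{|T_n(Z_n)-x|\le n^{-A}\}\to0$.*

*(b) $T_n$ is any norm with $n^{-A}\int_J|z|\le T_n(z)\le n^A\|z\|$.*

*(c) $T_n(z)$ is any real Borel function of $(z(t_i)+n^{-A}\xi_i)_{i\le N}$. Here $N\le n^A$, the points $t_i\in J$ are nonrandom, and the $\xi_i$ are independent standard normal variables included in both probabilities.*

*Proof.* It suffices to treat the events $\{T_n\le x_n\}$ and $\{T_n<x_n\}$ for each nonrandom sequence $x_n$. Uniformity then follows by monotonicity, on using finitely many quantiles of $T_n(Z_n)$.

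In case (a), bound the indicators above and below by piecewise linear functions of $T_n$ that belong to $\mathcal H_n(2A)$. In case (c), the probability of either event over the $\xi_i$ is a function of $z$ with Lipschitz constant at most $n^A\sqrt N$.

For (b), we verify (a) with $A+4$ in place of $A$. Put $\varepsilon=n^{-A-4}$. If $x<n^{-A-1}$, the event $|T_n(Z_n)-x|\le\varepsilon$ implies $|\int_JZ_n|\le2/n$. The probability of this tends to zero, because $h^{-d/2}\int_JZ_n$ converges in law to $N(0,F(J)(1-F(J)))$.

Now let $x\ge n^{-A-1}$. Use Lemma 2.3 with $B=2A+4$, and put $T=T_n(\Phi(Y^\perp+\sqrt{1-p}\,\xi u))$ with $Y=Y^{a^0}$. Then

$$P\{|T_n(Z_n)-x|\le\varepsilon\}\le P\{|T-x|<2\varepsilon\}+Cn^{-c}.$$

By homogeneity and Lemma 2.1(iii), $P\{y<T\le e^sy\}\le Cns$ for all $y,s>0$. The interval $(x-2\varepsilon,x+2\varepsilon)$ has logarithmic length $O(n^{-3})$, which finishes the proof. $\square$

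Case (b) contains the centered Bickel-Rosenblatt statistic $\sup_J|Z_n|/\sqrt f$ and all $L_p$ norms, with $p\in[1,\infty]$ allowed to vary arbitrarily with $n$. Case (c) contains discontinuous statistics of the perturbed grid values, such as the number of local maxima of the error process or the number of components of its excursion sets.

The statistics responsible for Theorem 2(ii) are simple. Normal weights fail for $\int_J(f_n-Ef_n)^3$ once $\delta\ge1/2$, and Efron's bootstrap fails for the $L_4$ norm once $\delta\ge2/3$. Thus the endpoint $1/2$ in Theorem 1 is exactly where normal weights stop being universally consistent.

Finally, the familiar bandwidth $h=n^{-1/(d+4)}$ has $\delta=d/(d+4)$. Under (K) and (f), normal weights are then universally consistent precisely for $d\le3$, and Efron's bootstrap precisely for $d\le7$. Calibrated weights of slowly growing order are universally consistent in every dimension. These conclusions are asymptotic, and we make no claim about performance in small samples.
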